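# Open cases and in-sample forecasting of the calendar effect

Claude

*Autonomous unpublished manuscript*

The extended continuous chain ladder of Mammen et al. (2021) multiplies a cohort effect, a duration effect and a calendar effect. Forecasts in this model are obtained by extrapolating the calendar effect. We show that no extrapolation is needed when the starting dates of the cases that are still open are recorded. If the product form holds on the whole support, with bounded positive components, and the maximal duration does not exceed the observation period, then the entire future density is identified. We then study accuracy, assuming components of bounded variation and a strictly shorter maximal duration, and leaving the youngest cohorts out of the forecast. Estimating the future exit rate is an ill-posed problem, and for some duration effects no polynomial rate is possible. Nevertheless, the outstanding duration can be estimated at the rate $n^{-1/2}$ whenever the time-reversed duration effect has a De Pril transform of finite total variation, which includes some of these cases. For a known duration effect, this rate is attainable at every trimming level if and only if the integrated transform is locally square integrable.

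Keywords: age-period-cohort model, chain ladder, De Pril transform, Volterra equation.

JEL classifications: C14, C41, C53.

## 1 Introduction

Consider cases that start at a time $X\in[0,1]$ and last for a duration $Y\in[0,a]$. The present is time $1$, and a case is *closed* if $X+Y\le 1$ and *open* otherwise. In the continuous chain ladder of Martínez-Miranda et al. (2013) and Mammen et al. (2015), the density of $(X,Y)$ is $f_1(x)f_2(y)$. Both factors can be learned from the closed cases, so the future is forecast without extrapolation. This is called in-sample forecasting. Mammen et al. (2021) add a calendar effect and study the model

$$f(x,y)=f_1(x)f_2(y)f_3(x+y). \tag{1.1}$$

The closed cases say nothing about $f_3(z)$ for $z>1$. The authors conclude that in-sample forecasting is lost, and they extrapolate $f_3$.

In many applications, however, we also know how many cases of each cohort are still open.

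**Example 1.** In the unemployment example of Mammen et al. (2021), which goes back to Wilke (2018), $X$ is the start and $Y$ the length of a benefit spell. A benefit register contains the starting dates of the running spells. The question is when these spells will end and how much more benefit will be paid.

**Example 2.** Let $X$ be the reporting date of an insurance claim and $Y$ its settlement delay. The insurer has a file for every unsettled claim and wants to forecast the settlement dates.

**Example 3.** Let $X$ be the accident date and $Y$ the reporting delay. Now the open cases are invisible. But if $a<1$ and accidents occur in proportion to a known exposure, the fully developed cohorts give the constant of proportionality. The expected number of open cases in each cohort then follows by subtraction.

What do these counts say about the future calendar effect? Our answer has two parts.

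(i) They determine it. If (1.1) holds on the whole support, with bounded positive components, and $a\le1$, then the future density is identified without any smoothness or shape restriction. The bound on $a$ is sharp (Proposition 1).

(ii) Some forecasts are much more accurate than the recovered calendar effect. We take $a<1$ and components of bounded variation, and we forecast the cohorts $x\le1-\delta$. If the De Pril transform of $f_2(a-\cdot)$ is a finite measure, then the outstanding duration, its higher moments and its discounted value can be estimated at the rate $n^{-1/2}$, with all three components unknown (Theorem 1). For known $f_2$, Theorem 2 gives a necessary and sufficient version of this condition. In contrast, the future exit rate has a nonparametric minimax rate, which may be slower than every power of $n$ (Theorem 3).

Extrapolation of the calendar effect is the standard approach in discrete time too; see Kuang et al. (2008, 2011) and Pittarello et al. (2023). Lee et al. (2015) avoid it by assuming that $f_3$ is periodic. We are not aware of earlier work that identifies an unrestricted future calendar effect. The closest actuarial idea is the double chain ladder of Martínez-Miranda et al. (2012), which recovers a settlement delay from a triangular convolution system.

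Our problem leads to a Laplace deconvolution. The exponent in Theorem 3 is the one found by Abramovich et al. (2013) for a known kernel; see Vareschi (2015) for a noisy kernel. It is also known that special functionals in ill-posed problems can be estimated at the rate $n^{-1/2}$, under a range condition (van der Vaart, 1991; Severini and Tripathi, 2012; Trabs, 2015). Theorem 2 makes this condition explicit for the outstanding duration and shows that the rate is then attained with unknown cohort and calendar effects.

Sections 2–4 introduce the model, the estimator and the forecasts. Section 5 states the theorems and Section 6 applies them to three duration effects.

## 2 The extended continuous chain ladder with open cases

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with density (1.1) on the rectangle $[0,1]\times[0,a]$, where $a$ is known. The product form thus holds in the forecast region too, as is presupposed whenever $f_3$ is extrapolated. We observe $(X_i,Y_i)$ for a closed case. For an open case we observe only $X_i$ and the fact that it is open. The law of one observation is denoted by $P_f$. We assume throughout:

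**(C)** The components are measurable. The functions $f_1,f_3$ are bounded away from zero and infinity. The function $f_2$ is bounded, and bounded away from zero on compact subsets of $[0,a)$.

The density does not change if the components are replaced by

$$f_1(x)e^{-\alpha_1-\beta x},\qquad f_2(y)e^{-\alpha_2-\beta y},\qquad f_3(z)e^{\alpha_1+\alpha_2+\beta z}. \tag{2.1}$$

We call this a *tilt*. All our forecasts depend on $f$ alone, so no normalization is needed.

An open case is described by its largest possible remaining duration $\xi=X+a-1$ and its actual remaining duration $t=X+Y-1$. Put

$$g(\xi)=f_1(1-a+\xi),\qquad k(s)=f_2(a-s),\qquad u(t)=f_3(1+t).$$

Thus $k$ is the time-reversed duration effect and $u$ is the future calendar effect. On the open cases, $(\xi,t)$ has the subdensity $g(\xi)k(\xi-t)u(t)$ for $0<t\le\xi$. Hence the observable subdensity of $\xi$ among the open cases is

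$$g(\xi)h(\xi),\qquad h(\xi)=(k*u)(\xi)=\int_0^\xi k(\xi-t)u(t)\,dt. \tag{2.2}$$

All convolutions are of this one-sided type. We write $\|\mu\|$ for the total variation of a finite signed measure $\mu$ on $[0,a]$, and we set $\pi_m(s)=s^m/m!$. Two facts will be used repeatedly.

First, a measure $\mu$ with an atom at zero has a convolution inverse $\mu^{-1}$, which is again a finite measure. Indeed, the Neumann series converges in the equivalent norm $\int e^{-\lambda s}|\mu|(ds)$ for large $\lambda$.

Second, we use the theorem of Titchmarsh (1926): if $k,v\in L^1[0,r]$ and $k*v=0$ a.e. on $[0,r]$, then $k=0$ a.e. on $[0,r_1]$ and $v=0$ a.e. on $[0,r_2]$ for some $r_1,r_2\ge0$ with $r_1+r_2\ge r$. Under (C), we necessarily have $r_1=0$.

**Proposition 1.**

*(i) Let $a\le1$ and let $f,\tilde f$ satisfy (1.1) and (C). If $P_f=P_{\tilde f}$, then $f=\tilde f$ a.e. on $[0,1]\times[0,a]$.*

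*(ii) Let $a>1$ and let $f$ satisfy (1.1) and (C), where $f_2$ has bounded variation and $f_2(a-)>0$. Then there is a different density $\tilde f$ satisfying (1.1) and (C) with the same $f_1,f_2$ and with $P_{\tilde f}=P_f$.*

**Proof.** (i) Let $d_j=\log(f_j/\tilde f_j)$. Then $d_1(x)+d_2(y)+d_3(x+y)=0$ a.e. on the convex set $\{x>0,\ 0<y<a,\ x+y<1\}$. Applying $\partial_x\partial_y$ in the sense of distributions shows that $d_3$ is a.e. affine on $(0,1)$. After a tilt of $\tilde f$, it vanishes there. Then $d_1$ and $d_2$ are a.e. constant on $(0,1)$ and $(0,a)$, respectively, and a second tilt makes them vanish too. Thus $\tilde g=g$ and $\tilde k=k$. By (2.2), $k*(u-\tilde u)=0$ a.e. on $[0,a]$, and Titchmarsh's theorem gives $u=\tilde u$ a.e.

(ii) We can write $k=\pi_0*\mu$, where $\mu$ has an atom at zero. Take a nonzero $\eta\in C_c^\infty(0,a-1)$ and put $v=\mu^{-1}*\eta'$. Then $v$ is bounded and nonzero, and $k*v=\eta$ vanishes on $[a-1,a]$, which is the range of $\xi$. For small $\epsilon>0$, replacing $u$ by $u+\epsilon v$ changes $f$ but not $P_f$. □

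In discrete time, (2.2) is a triangular linear system. The open cases of the oldest unfinished cohort must all close in the next period, which reveals the next calendar effect. The following cohort then reveals the one after that, and so on.

## 3 Estimation method

From now on, let $a<1$. Fix $\delta\in(0,a)$ with $2\delta\le1-a$, and put $T=a-\delta$. We forecast the cohorts $x\le1-\delta$, that is, $\xi\le T$. This trimming corresponds to the removal of the sparse corners in Mammen et al. (2021).

Let $\|\phi\|_V$ be the supremum of $|\phi|$ plus the total variation of $\phi$. For a constant $M$, let $\mathcal F$ be the class of densities (1.1) whose components satisfy (C) and

$$\|f_j\|_V\le M\quad(j=1,2,3),\qquad f_1,f_3\ge 1/M,\qquad f_2\ge1/M\ \text{ on }[0,\delta].$$

The calendar effect may jump, in the past and in the future. We also use two subclasses. The class $\mathcal F(f_2)$ has a given second component. In the class $\mathcal F_\sigma$, the Hölder norm of $u$ of order $\sigma>0$ is at most $M$.

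Consider the observable events

$$\{X\in I,\ Y\in I',\ X+Y\in I''\}\qquad\text{and}\qquad\{X\in I,\ X+Y>1\},$$

where $I,I',I''$ are subintervals of $[0,1]$. Let $\Delta_b(P,Q)$ be the supremum of $|P(H)-Q(H)|$ over all such events $H$ with $|I|\le b$. Call $b$ *admissible* if $b=2^{-j}\in[n^{-1/2},1]$ for an integer $j$, and define

$$\Delta(P,Q)=\max_{b\text{ admissible}}\frac{\Delta_b(P,Q)}{\omega(b)},\qquad \omega(b)=\sqrt{b\log(e/b)}.$$

Let $P_n$ be the empirical law of the observations. The *minimum distance estimator over* $\mathcal G\subseteq\mathcal F$ is any $\hat f\in\mathcal G$ with

$$\Delta(P_{\hat f},P_n)\le\inf_{\tilde f\in\mathcal G}\Delta(P_{\tilde f},P_n)+n^{-1/2}. \tag{3.1}$$

It can be chosen measurably from a countable $L^1$-dense subset of $\mathcal G$. Minimum distance estimation is a classical device; see Donoho and Liu (1988). We use it to determine what is statistically possible and make no claim about its computational cost.

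## 4 Forecasting

### 4.1 The forecasting method

We forecast by plugging $\hat f$ into two kinds of functionals. The first is the exit rate at the future date $1+t$,

$$\mathcal L_f(t)=u(t)\int_t^Tg(\xi)k(\xi-t)\,d\xi,\qquad 0\le t\le T.$$

The second is

$$\Theta_\ell(f)=\mathbb E\big[\ell(X+Y-1)\,1(X\le1-\delta,\ X+Y>1)\big]=\int_0^Tg\cdot\big(k*(\ell u)\big).$$

For $\ell(t)=t$ we write $\Theta(f)$. This is the *outstanding duration*, which in Example 1 is the amount of benefit still to be paid at a unit rate. The choice $\ell(t)=(1-e^{-\rho t})/\rho$ gives its discounted value.

Although $\Theta_\ell$ is defined through $u$, it can often be computed without solving (2.2). Let $S$ denote multiplication by the argument, $(Sk)(s)=sk(s)$, and consider the following condition.

**(D1)** There is a finite signed measure $\nu$ with $Sk=\nu*k$ a.e. on $[0,T]$.

For lattice distributions, the solution of this equation is known to actuaries as the De Pril transform (De Pril, 1989; Sundt and Vernic, 2009), and we keep this name. With $\nu\ge0$, it is the canonical equation of an infinitely divisible density (Steutel and van Harn, 2004).

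Under (D1), let $\nu_0$ be the unit mass at zero and put $\nu_{j+1}=S\nu_j+\nu*\nu_j$, all measures being restricted to $[0,T]$. Since $S(\mu*k)=(S\mu)*k+\mu*(Sk)$, induction gives

$$S^jk=\nu_j*k,\qquad\|\nu_j\|\le(1+\|\nu\|)^j.$$

If $\ell$ is an entire function, we may expand $\ell(\xi-s)$ in powers of $s$. For every bounded $v$, this yields

$$k*(\ell v)=\sum_{j\ge0}\frac{(-1)^j}{j!}\,\ell^{(j)}\cdot(\nu_j*k*v)\qquad\text{on }[0,T]. \tag{4.1}$$

In particular,

$$\Theta(f)=\int_0^Tg(\xi)\big\{\xi h(\xi)-(\nu*h)(\xi)\big\}\,d\xi. \tag{4.2}$$

The future calendar effect has disappeared from (4.2), and $h$ is integrated rather than differentiated. The expression in braces is a version of the empirical Bayes formula for additive noise; see Raphan and Simoncelli (2011). Here the noise density $k$ is itself unknown. Our estimator neither estimates $\nu$ nor requires $\hat f$ to satisfy (D1).

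### 4.2 Comparison with other forecasting approaches

The constant extrapolation of Mammen et al. (2021) and the $I(0)$, $I(1)$ and $I(2)$ forecasts of Kuang et al. (2011) each propose a function $u^\circ$ for the future calendar effect. By Titchmarsh's theorem, the proposal is correct if and only if $g\cdot(k*u^\circ)$ equals the subdensity of the open cases. Within the model, an extrapolation is therefore a hypothesis about data that are available today.

The reason is that the model is anticipating. The exit hazard of cohort $x$ at duration $y$ is

$$f_2(y)f_3(x+y)\Big/\int_y^af_2(w)f_3(x+w)\,dw,$$

which involves later values of $f_3$. This is natural if exit dates are chosen by a logit rule with knowledge of the calendar effect, for instance after an announced reform. It conflicts with the no-anticipation assumption of Abbring and van den Berg (2003). Proposition 1 thus also has a critical reading: for $a\le1$, two different futures of the form (1.1) never have the same present. A user who regards future calendar shocks as unforeseeable cannot impose (1.1) on the whole support when each case has a single exit. Our results do not concern applications such as fertility, in which the cohort totals are unknown.

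## 5 Theoretical results

The setting is that of Section 3. Our first theorem treats the case in which all three components are unknown.

**Theorem 1.** *Let $\hat f$ be the minimum distance estimator over $\mathcal F$, and let $\ell$ be an entire function that is real on the real line. For each $L<\infty$, there is a constant $C$ such that*

$$\mathbb E_f\big|\Theta_\ell(\hat f)-\Theta_\ell(f)\big|\le Cn^{-1/2}$$

*for all $n$ and all $f\in\mathcal F$ that satisfy (D1) with $\|\nu\|\le L$.*

Some condition on $k$ is needed. To state the exact one, we integrate the equation in (D1).

**(D2)** on $[0,r]$: There is $N\in L^2[0,r]$ with $\pi_0*(Sk)=N*k$ a.e. on $[0,r]$.

Condition (D1) implies (D2) on $[0,T]$, with $N(s)=\nu([0,s])$.

**Theorem 2.** *Fix a function $f_2$ of bounded variation satisfying (C), let $M$ be sufficiently large, and put*

$$R_n=\inf_{\hat\Theta}\sup_{f\in\mathcal F(f_2)}\mathbb E_f\big|\hat\Theta-\Theta(f)\big|,$$

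*where the infimum is over all estimators.*

*(i) If (D2) holds on $[0,T]$, then $R_n=O(n^{-1/2})$.*

*(ii) If (D2) fails on $[0,r]$ for some $r<T$, then $n^{1/2}R_n\to\infty$.*

*Consequently, the rate $n^{-1/2}$ is attainable for every trimming level $\delta$ and all large $M$ if and only if (D2) holds on $[0,r]$ for every $r<a$.*

We now turn to the exit rate. Its difficulty depends on how $f_2$ vanishes at $a$. For an integer $m\ge0$, consider the following condition.

**(R$_m$)** $k=\pi_m*\mu$ on $[0,a]$, where $\mu$ is a finite signed measure with an atom at zero.

This says that $k$ vanishes to order exactly $m$ at zero and that $k^{(m)}$ has bounded variation. Put

$$r_{n,m}=(\log n/n)^{\sigma/(2\sigma+2m+3)},$$

and let $\|\cdot\|_\infty$ be the supremum norm on $[0,T]$.

**Theorem 3.** *Let $\sigma>0$.*

*(i) The minimum distance estimator over $\mathcal F_\sigma$ satisfies $\mathbb E_f\|\mathcal L_{\hat f}-\mathcal L_f\|_\infty=O(r_{n,m})$, uniformly over all $f\in\mathcal F_\sigma$ that satisfy (R$_m$) with $\|\mu^{-1}\|\le L$.*

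*(ii) Fix $f_2$ satisfying (C) and (R$_m$), and let $M$ be sufficiently large. Then*

$$\liminf_{n\to\infty}\ r_{n,m}^{-1}\,\inf_{\hat{\mathcal L}}\ \sup_{f\in\mathcal F_\sigma\cap\mathcal F(f_2)}\mathbb E_f\|\hat{\mathcal L}-\mathcal L_f\|_\infty>0. \tag{5.1}$$

*(iii) Fix $f_2$ satisfying (C) such that $k\in C^\infty[0,a]$ and $k$ vanishes at zero with all its derivatives. For sufficiently large $M$, (5.1) holds for every $m$. Hence no polynomial rate is attainable.*

The estimator in (i) does not depend on $m$. All proofs are in the Appendix.

## 6 Three duration effects

**Vanishing of finite order.** Suppose that (R$_m$) holds. Since $S\pi_m=(m+1)\pi_0*\pi_m$, condition (D1) holds with

$$\nu(ds)=(m+1)\,ds+\big((S\mu)*\mu^{-1}\big)(ds).$$

The case $m=0$ covers every $f_2$ of bounded variation with $f_2(a-)>0$. The exit rate becomes harder to estimate as $m$ grows, while the rate for $\Theta_\ell$ remains $n^{-1/2}$.

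**Vanishing of infinite order.** Let $k(s)=s^{-3/2}e^{-1/s}$. On the half-line, this function has the Laplace transform $\sqrt\pi\,e^{-2\sqrt p}$, whose negative logarithmic derivative is $p^{-1/2}$. Hence (D1) holds with $\nu(ds)=(\pi s)^{-1/2}ds$. By Theorem 3(iii), the exit rate cannot be estimated at any polynomial rate, even if $k$ is known. By Theorem 1, each of its moments can be estimated at the rate $n^{-1/2}$, even if $k$ is unknown.

**Linear vanishing with one jump.** Let $k(s)=s+1(s\ge s_0)$ with $0<s_0<T$, and take $s_0<r<\min(T,2s_0)$. Suppose that (D2) holds on $[0,r]$. On $[0,s_0]$, the equation reads $s^3/3=N*\pi_1$, so $N(s)=2s$ there. On $[0,r]$, it follows that

$$(N*k)(s)=(N*\pi_1)(s)+(s-s_0)_+^2,$$

which is continuously differentiable. But the derivative of $\pi_0*(Sk)$ jumps at $s_0$. Thus (D2) fails, and by Theorem 2(ii) the outstanding duration cannot be estimated at the rate $n^{-1/2}$. The order of vanishing alone therefore does not decide whether this rate is attainable.

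## 7 Conclusion

If the extended continuous chain ladder holds on its whole support and the longest duration fits into the observation period, then the open cases determine the future calendar effect. Under the conditions of Section 3, recovering the exit rate is ill-posed, while the accuracy of the forecast of outstanding duration is governed by the De Pril transform. We have not treated rates for the youngest cohorts or for $a=1$, and we have not studied finite sample behaviour.

## A Technical appendix

The constant $C$ may change from line to line. It depends only on $a,\delta,M$ and the quantities fixed in the statement being proved.

For an interval $D$, let $[\psi]_D=\sup|\int_I\psi|$, the supremum being over intervals $I\subseteq D$. For a number $b$, let $[\psi]_b$ be the same supremum over $I\subseteq[0,T]$ with $|I|\le b$. A function $\phi$ of bounded variation is a.e. a mixture of indicators of intervals, with a mixing measure of total variation at most $\|\phi\|_V$. Hence

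$$[\phi\psi]_D\le\|\phi\|_V[\psi]_D,\qquad[\phi\psi]_b\le\|\phi\|_V[\psi]_b,\qquad[\mu*\psi]_b\le\|\mu\|\,[\psi]_b. \tag{A.1}$$

For the same reason, $k*\phi$ is Lipschitz with constant $\|\phi\|_V\sup|k|$.

### A.1 Auxiliary results

**Lemma 1.** *If $\hat f$ is the minimum distance estimator over $\mathcal G\subseteq\mathcal F$, then $\sup_{f\in\mathcal G}\mathbb E_f\Delta(P_{\hat f},P_f)\le Cn^{-1/2}$.*

**Proof.** By (3.1), $\Delta(P_{\hat f},P_f)\le2\Delta(P_n,P_f)+n^{-1/2}$. Fix an admissible $b$. Every interval of length at most $b$ lies in one of the $1/b$ intervals $I_j=[jb,(j+2)b]$, and $P_f(X\in I_j)\le Cb$.

Let $Z_{b,j}$ be the supremum of $|P_n(H)-P_f(H)|$ over the events of Section 3 with $I\subseteq I_j$. These events form a VC class of bounded index with envelope $1(X\in I_j)$. Hence $\mathbb EZ_{b,j}\le C\sqrt{b/n}$ by Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). Talagrand's inequality (Bousquet, 2002) then gives

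$$\mathbb P\Big(Z_{b,j}>C\big\{\sqrt{b\tau/n}+\tau/n\big\}\Big)\le e^{-\tau}\qquad(\tau\ge1).$$

Take $\tau=2\log(e/b)+\lambda$ with $\lambda\ge0$. Since $nb\ge1/b\ge\log(e/b)$, the threshold is at most $C(1+\lambda)\omega(b)n^{-1/2}$. Summing over $j$ and $b$ yields

$$\mathbb P\big(\Delta(P_n,P_f)>C(1+\lambda)n^{-1/2}\big)\le e^{-\lambda}.$$

Integration over $\lambda$ completes the proof. □

For $\xi\in[0,T]$, define

$$q(\xi)=\int_0^{\delta/2}f_2(y)f_3(1-a+\xi+y)\,dy.$$

Then $gq$ is the subdensity of $\xi$ on the event $\{Y\le\delta/2\}$, and these cases are closed. Moreover, $q\ge1/C$ and $\|q\|_V\le C$.

**Lemma 2.** *Let $f,\tilde f\in\mathcal F$ and $\Delta=\Delta(P_f,P_{\tilde f})$. After a tilt of $\tilde f$ with parameters bounded by $C$,*

$$[k-\tilde k]_{[0,a]}+\|q-\tilde q\|_\infty\le C\Delta, \tag{A.2}$$

*and for every admissible $b$,*

$$[g-\tilde g]_b+[h-\tilde h]_b+[k*(u-\tilde u)]_b\le C\omega(b)\Delta. \tag{A.3}$$

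**Proof.** *Step 1: passing to logarithms.* Let $\mathcal R=\{x\ge0,\ 0\le y\le\delta,\ x+y\le1\}$. On $\mathcal R$, write $d=\log(f/\tilde f)=d_1(x)+d_2(y)+d_3(x+y)$, where $d_j=\log(f_j/\tilde f_j)$ and $\|d_j\|_V\le C$. We claim that

$$\Big|\iint_{\mathcal R}A_1(x)A_2(y)A_3(x+y)\,d(x,y)\,dx\,dy\Big|\le C\Delta\prod_{j=1}^3\|A_j\|_V. \tag{A.4}$$

With $f-\tilde f$ in place of $d$, this follows by writing each $A_j$ as a mixture of indicators, also when $A_j$ is complex valued. Now

$$d=(f-\tilde f)\,\tilde f^{-1}\,\Phi(d),\qquad\Phi(w)=w/(e^w-1).$$

The function $\Phi$ is smooth and positive. On the bounded range of $d$, we can write $\Phi(w)=\int e^{i\lambda w}\varphi(\lambda)\,d\lambda$ with a fixed Schwartz function $\varphi$. The function $\tilde f^{-1}e^{i\lambda d}$ is the product of the three factors $\tilde f_j^{-1}e^{i\lambda d_j}$, each with $V$-norm at most $C(1+|\lambda|)$. Absorbing these factors into the $A_j$ and integrating over $\lambda$ proves (A.4).

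*Step 2: the calendar and cohort effects.* Put $D_1=[\delta/2,1-\delta]$ and $D_3=[\delta/2,1-\delta/2]$. Fix $B\in C_c^\infty(0,\delta/2)$ with $\int B=1$. Choose the tilt so that $d_3$ is orthogonal to the affine functions in $L^2(D_3)$ and $\int Bd_2=0$. Its parameters are bounded by $C$.

For an interval $I\subseteq D_3$, let $\chi$ be $1_I$ minus its $L^2(D_3)$-projection on the affine functions, extended by zero. There is a function $\psi$ supported in $D_3$ with $\psi''=\chi$. The function

$$\partial_x\partial_y\{\psi(x+y)B(y)\}=\chi(x+y)B(y)+\psi'(x+y)B'(y)$$

is supported in $\mathcal R$. Its integral over $y$ for fixed $x$ is zero, and so is its integral over $x$ for fixed $y$. Its integral over $y$ for fixed $x+y=z$ is $\chi(z)$. Its integral against $d$ therefore equals $\int\chi d_3=\int_Id_3$. By (A.4), $[d_3]_{D_3}\le C\Delta$.

For $I\subseteq D_1$, the integral of $1_I(x)B(y)$ against $d$ is $\int_Id_1+\int(1_I*B)d_3$. Since $1_I*B$ is supported in $D_3$ and has bounded $V$-norm, we obtain $[d_1]_{D_1}\le C\Delta$. Finally, $f_j-\tilde f_j=d_j\tilde f_j/\Phi(d_j)$, so (A.1) gives

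$$[f_1-\tilde f_1]_{D_1}+[f_3-\tilde f_3]_{D_3}\le C\Delta. \tag{A.5}$$

*Step 3: the duration effect.* For $y\in[0,a]$, put $p(y)=\int_{\delta/2}^\delta f_1(x)f_3(x+y)\,dx$. Here $x\in D_1$ and $x+y\in D_3$, because $2\delta\le1-a$. We have $p\ge1/C$ and $\|p\|_V\le C$, and (A.5) gives $\sup|p-\tilde p|\le C\Delta$. The identity

$$p\cdot(f_2-\tilde f_2)=\int_{\delta/2}^\delta(f-\tilde f)(x,\cdot)\,dx+\tilde f_2\cdot(\tilde p-p)$$

and (A.1) yield $[f_2-\tilde f_2]_{[0,a]}\le C\Delta$. The function $q$ involves $f_3$ only on $D_3$, so $\|q-\tilde q\|_\infty\le C\Delta$ follows. This proves (A.2).

*Step 4: the open cases.* By the definition of $\Delta$, both $[gq-\tilde g\tilde q]_b$ and $[gh-\tilde g\tilde h]_b$ are at most $\omega(b)\Delta$. We now use, in turn, the identities

$$\begin{aligned}
q\,(g-\tilde g)&=(gq-\tilde g\tilde q)+\tilde g\,(\tilde q-q),\\
g\,(h-\tilde h)&=(gh-\tilde g\tilde h)+\tilde h\,(\tilde g-g),\\
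k*(u-\tilde u)&=(h-\tilde h)+(\tilde k-k)*\tilde u.
\end{aligned}$$

The functions $1/q$, $1/g$ and $\tilde h$ have bounded $V$-norms. By (A.2), the last terms in the first and third lines are uniformly at most $C\Delta$. Since $b\le\omega(b)$, (A.3) follows from (A.1). □

**Perturbations for the lower bounds.** Fix $f_2$ and $\epsilon>0$. Let $f^0$ have $f_1\equiv1$ and $f_3\equiv u_0=1/\int f_2$. For $v\in C_c^\infty(\epsilon,a)$, define $f^v$ by replacing $u_0$ with $u_0+v$ in the future and then dividing $f_3$ by $1+c_v$, where $c_v=\int_0^ak*v$.

Let $M$ be large. Then $f^v\in\mathcal F(f_2)$ if $\|v\|_V$ is small. If, in addition, the Hölder norm of $v$ is at most one, then $f^v\in\mathcal F_\sigma$. The likelihood ratio is

$$\frac{dP_{f^v}}{dP_{f^0}}=\frac{1+1(\text{open})\,(k*v)(\xi)/h(\xi)}{1+c_v},\qquad h=k*u_0.$$

The function $k*v$ vanishes on $[0,\epsilon]$, and $h$ is bounded away from zero on $[\epsilon,a]$. We bound the Kullback–Leibler divergence by the $\chi^2$ divergence. For small $\|v\|_V$, this gives

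$$\mathrm{KL}(P_{f^v},P_{f^0})\le C\|k*v\|_2^2,\qquad|c_v|\le\|k*v\|_2, \tag{A.6}$$

where the norm is that of $L^2[0,a]$ and $C$ may depend on $\epsilon$.

### A.2 Proof of Theorem 1

Apply Lemma 2 with $\tilde f=\hat f$ and put $v=u-\tilde u$. Then

$$\Theta_\ell(f)-\Theta_\ell(\tilde f)=\int_0^T(g-\tilde g)\,\big(\tilde k*(\ell\tilde u)\big)+\int_0^Tg\,\big((k-\tilde k)*(\ell\tilde u)\big)+\int_0^Tg\,\big(k*(\ell v)\big).$$

The first term is at most $C\Delta$ in absolute value by (A.3) with $b=1$, because $\tilde k*(\ell\tilde u)$ is Lipschitz. The second is at most $C\Delta$ by (A.2). By (4.1) and (A.1), the third is bounded by

$$\|g\|_V\,[k*v]_1\sum_{j\ge0}\frac{\|\ell^{(j)}\|_V}{j!}(1+L)^j,$$

with $V$-norms taken on $[0,T]$. The series converges by Cauchy's estimates, since $\ell$ is entire. By (A.3), this term is also at most $C\Delta$. Lemma 1 completes the proof. □

### A.3 Proof of Theorem 2

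**Proof of (i).** We use a one-step correction with sample splitting. Let $\tilde f$ be the minimum distance estimator over $\mathcal F(f_2)$, computed from the first half of the sample. We condition on this half and write $\Delta=\Delta(P_f,P_{\tilde f})$.

For the tilt of Lemma 2, (A.2) gives $[f_2\cdot(1-e^{-\alpha_2-\beta y})]_{[0,\delta]}\le C\Delta$. By (A.1), $[\alpha_2+\beta y]_{[0,\delta]}\le C\Delta$, and hence $|\alpha_2|+|\beta|\le C\Delta$. Setting $\alpha_2=\beta=0$ changes each component uniformly by at most $C\Delta$. So (A.2) and (A.3) hold with $\tilde k=k$, after a tilt that only multiplies $\tilde f_1$ and $\tilde f_3$ by reciprocal constants.

Write $\tilde g(T-\cdot)=\tilde\mu*\pi_0$ a.e. on $[0,T]$, where $\|\tilde\mu\|\le C$. Define

$$\phi(\xi)=\xi\tilde g(\xi)-(\tilde\mu*N)(T-\xi).$$

The norm of $\phi$ in $L^2[0,T]$ is at most $C$. For bounded $v$, (D2) gives

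$$\int_0^T\tilde g\,\big((Sk)*v\big)=\big(\tilde\mu*\pi_0*(Sk)*v\big)(T)=(\tilde\mu*N*k*v)(T).$$

Since $k*(Sv)=S(k*v)-(Sk)*v$, it follows that $\int_0^T\tilde g\,(k*(Sv))=\int_0^T\phi\,(k*v)$. Taking $v=u-\tilde u$ and using (A.3), we obtain

$$\Theta(f)-\Theta(\tilde f)=\int_0^T(g-\tilde g)\,\big(k*(Su)\big)+\int_0^T\phi\,(h-\tilde h)=\int_0^T\phi\,(h-\tilde h)+O(\Delta). \tag{A.7}$$

Let $\hat\Theta$ be $\Theta(\tilde f)$ plus the average, over the second half of the sample, of

$$\Psi=1(0\le\xi\le T)\,\frac{\phi(\xi)}{\tilde g(\xi)}\Big\{1(X+Y>1)-\frac{\tilde h(\xi)}{\tilde q(\xi)}\,1(Y\le\delta/2)\Big\}.$$

The variable $\Psi$ does not depend on the remaining tilt, so $\hat\Theta$ is an estimator. We have $\mathbb E\Psi^2\le C$, and by (A.2),

$$\mathbb E\Psi=\int_0^T\phi\,\frac g{\tilde g}\Big(h-\tilde h\frac q{\tilde q}\Big)=\int_0^T\phi\,(h-\tilde h)+\int_0^T\frac\phi{\tilde g}\,(g-\tilde g)(h-\tilde h)+O(\Delta).$$

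By (A.1) and (A.3), $\int_0^T(g-\tilde g)^2\le\|g-\tilde g\|_V[g-\tilde g]_1\le C\Delta$. The function $h-\tilde h$ is $C$-Lipschitz and $[h-\tilde h]_1\le C\Delta$. Averaging it over intervals of length $\min(T,\sqrt\Delta)$ gives $\|h-\tilde h\|_\infty\le C\sqrt\Delta$. By the Cauchy–Schwarz inequality, the middle term above is therefore $O(\Delta)$.

Together with (A.7), this shows that $\hat\Theta$ has conditional bias $O(\Delta)$ and conditional variance $O(1/n)$. Lemma 1 proves (i).

**Proof of (ii).** Put $\epsilon=T-r$. Let $G=\pi_0*(Sk)$, extended by zero to negative arguments, and let

$$\Lambda(v)=(G*v)(T)=\int_0^T(Sk)*v.$$

We first show that $|\Lambda(v)|/\|k*v\|_2$ is unbounded over the nonzero $v\in C_c^\infty(\epsilon,a)$. The denominator is positive by Titchmarsh's theorem.

Suppose that the ratio is bounded. By the Hahn–Banach and Riesz theorems, there is $\phi\in L^2[0,a]$ with $\Lambda(v)=(\phi*k*v)(a)$ for all such $v$. This means that

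$$(\phi*k)(s)=G(s-\delta)\qquad\text{for }0<s<a-\epsilon.$$

In particular, $\phi*k=0$ on $[0,\delta]$, so $\phi=0$ a.e. on $[0,\delta]$ by Titchmarsh's theorem. But then $G=\phi(\delta+\cdot)*k$ on $[0,r]$, which is (D2). This is a contradiction.

Given $\Gamma>0$, we can thus choose $v$ with $\|k*v\|_2=1$ and $|\Lambda(v)|\ge\Gamma$. Put $v_n=n^{-1/2}v$. For large $n$, $f^{v_n}\in\mathcal F(f_2)$, and (A.6) gives $n\,\mathrm{KL}(P_{f^{v_n}},P_{f^0})\le C$ with $C$ independent of $\Gamma$. Moreover,

$$\Theta(f^{v_n})=\frac{\Theta(f^0)+\int_0^TS(k*v_n)-\Lambda(v_n)}{1+c_{v_n}}.$$

Hence $|\Theta(f^{v_n})-\Theta(f^0)|\ge(\Gamma-C)/(2\sqrt n)$ for large $n$. The two-point bound (Tsybakov, 2009, Theorem 2.2) yields $\liminf n^{1/2}R_n\ge(\Gamma-C)/C$. Since $\Gamma$ is arbitrary, (ii) follows.

The last assertion follows from (i) and (ii), because $T=a-\delta$ approaches $a$ as $\delta\to0$. □

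### A.4 Proof of Theorem 3

**Proof of (i).** Apply Lemma 2 with $\tilde f=\hat f$. The Hölder norm of $v=u-\tilde u$ is at most $C$. The function $U=\pi_m*v=\mu^{-1}*k*v$ satisfies $U^{(m+1)}=v$. By (A.1) and (A.3), $[U]_b\le C\omega(b)\Delta$.

Take $K\in C_c^\infty(0,1)$ with $\int K=1$ and vanishing moments of orders $1,\dots,\lceil\sigma\rceil$. For $t\le T/2$ and admissible $b\le T/2$,

$$\Big|v(t)-\int b^{-1}K\Big(\frac{w-t}b\Big)v(w)\,dw\Big|\le Cb^\sigma.$$

After $m+1$ integrations by parts, (A.1) bounds the integral by $Cb^{-m-2}[U]_b$. For $t>T/2$ we use the reflected kernel. Thus

$$\|v\|_\infty\le C\big\{b^\sigma+b^{-m-2}\omega(b)\Delta\big\}.$$

Choose $b$ of the order $(\log n/n)^{1/(2\sigma+2m+3)}$, which is admissible for large $n$. Lemma 1 gives $\mathbb E\|v\|_\infty\le Cr_{n,m}$.

Finally, $\mathcal L_f=uW$ with $W(t)=\int_t^Tg(\xi)k(\xi-t)\,d\xi$. By (A.2) and (A.3), $\|W-\tilde W\|_\infty\le C\Delta$. This proves (i).

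**Proof of (ii) and (iii).** In both cases, $k=\pi_m*\mu$ for a finite measure $\mu$. In case (iii), this holds for every $m$, with $\mu(ds)=k^{(m+1)}(s)\,ds$. We use no other property of $\mu$.

Let $b=(\log n/n)^{1/(2\sigma+2m+3)}$ and fix a nonzero $\eta\in C_c^\infty(0,1)$. For a small constant $c>0$, put

$$v_j(t)=cb^\sigma\eta^{(m+1)}\big((t-t_j)/b\big),\qquad j=1,\dots,J.$$

Here $J$ is of the order $1/b$, and the $t_j$ are chosen so that the supports are disjoint subsets of $(T/4,T/2)$. For small $c$ and large $n$, all $f^{v_j}$ belong to $\mathcal F_\sigma\cap\mathcal F(f_2)$. Since

$$k*v_j=cb^{\sigma+m+1}\,\mu*\eta\big((\cdot-t_j)/b\big),$$

we have $\|k*v_j\|_2\le Ccb^{\sigma+m+3/2}$. By (A.6),

$$n\,\mathrm{KL}(P_{f^{v_j}},P_{f^0})\le Cc^2\log n\le(\log J)/10$$

for small $c$ and large $n$. Also $c_{v_j}=o(b^\sigma)$, uniformly in $j$.

The exit rate under $f^{v_j}$ is $(u_0+v_j)W/(1+c_{v_j})$, where $W(t)=\int_0^{T-t}k$ is bounded away from zero on $[0,T/2]$. The exit rates of $f^0,f^{v_1},\dots,f^{v_J}$ are therefore pairwise separated in supremum norm by a constant multiple of $b^\sigma=r_{n,m}$. Theorem 2.5 of Tsybakov (2009) gives (5.1). □
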